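\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,array}
\newcolumntype{P}[1]{>{\centering\arraybackslash}p{#1}}
\newcommand\norm[1]{\lVert#1\rVert}
\newcommand\ip[2]{\langle #1,#2\rangle}
\newcommand{\hf}{\widehat f}
\newcommand{\Ot}{\widetilde O}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\av}{av}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}[section]

\begin{document}
\title{Kernel Classifiers Cannot Attain Dimension-Free\\ Excess Risk Rates on the Barron Class}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Neural network classifiers converge at a dimension-free rate when the regression function is a Barron function. Support vector machines are expected not to, but the known separations on this class concern real-valued losses and give no lower bound on the misclassification error. We prove the separation for the excess $0$-$1$ risk. For the hinge loss, the logistic loss and the other standard convex surrogates, the best worst-case rate attainable with any kernel and any polynomially scaled regularization is $n^{-\Theta(1/d)}$ in dimension $d$, for every fixed margin exponent. Up to the constant in the exponent, no kernel improves on the histogram rule. For the logistic loss, the curse of dimensionality persists when the kernel is learned from unlabeled data and tuned on the labels. Neither statement follows from counting dimensions: we construct a fixed linear space of functions whose signs, fitted with the $0$-$1$ loss, attain the rate $n^{-c/(\sqrt d\log d)}$. Thus Barron's lower bound for fixed bases does not carry over to classification.
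\end{abstract}

\section{Introduction}\label{sec:intro}
A basic argument for preferring neural networks to classical methods goes back to Barron \cite{Bar93}, and it has two halves. Networks with $N$ neurons approximate every function with a bounded first Fourier moment at the rate $N^{-1/2}$. No fixed linear space of dimension $N$ approximates all such functions in $L_2$ at a rate better than $N^{-1/d}$.

The first half has been transferred to classification. Farag\'o and Lugosi \cite{FL93} obtained an excess risk of order $n^{-1/4}$, up to a logarithm. Ko, Suh and Huo \cite{KSH23} studied networks trained with the logistic loss under a margin condition with exponent $\alpha$, and gave the rate $n^{-(1+\alpha)/(3(2+\alpha))}$, again up to a logarithm. Their reason for choosing this regime is that on smoothness classes, classical methods such as support vector machines (SVMs) are already optimal, so that nothing specific to networks can be seen there. This leaves open whether the Barron regime does separate the two families. Could an SVM with a well-chosen kernel also be dimension-free?

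The second half of Barron's argument does not answer this question. A classifier only needs the right sign. A function can be far from the target in $L_2$, and even orthogonal to it, while having the right sign outside a tiny set. Excluding this for arbitrary linear spaces is connected with open problems in circuit complexity \cite{AW17,KMS20}. We answer the question by using the convex program that defines a kernel classifier, and not only the space in which its solution lies. Table \ref{tab} summarizes the outcome.

\begin{table}[t]
\centering\small
\renewcommand{\arraystretch}{1.4}
\caption{Worst-case excess risk for Barron regression functions, up to logarithmic factors}\label{tab}
\begin{tabular}{|P{2.1cm}||P{4.6cm}|P{3.1cm}|P{4.2cm}|}
\hline
Paper & Classifier class & Loss function & Convergence rate\\
\hline
\cite{FL93} & Neural networks & $0$-$1$ & at most $n^{-1/4}$\\
\cite{KSH23} & Neural networks & logistic & at most $n^{-\frac{1+\alpha}{3(2+\alpha)}}$\\
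\hline
Theorem \ref{thm:main} & Best kernel chosen in advance & hinge, logistic, others & $n^{-\Theta(1/d)}$\\
Theorem \ref{thm:tuned} & Learned and tuned kernels & logistic & at least $n^{-8(1+\alpha)/\sqrt d}$\\
Theorem \ref{thm:features} & Signs of a fixed linear space & $0$-$1$ & at most $n^{-c/(\sqrt d\log d)}$\\
\hline
\end{tabular}
\end{table}

\subsection{Main Contributions}
\begin{itemize}
\item First, we determine the order in $d$ of the best exponent available to kernel classifiers (Theorem \ref{thm:main}). Without a margin condition and for $d>6$, it lies between $1/(d+2)$ and $3/d$. The kernel may depend on $n$, and it need not be continuous or invariant under any group. To our knowledge, this is the first separation in excess $0$-$1$ risk between neural networks and arbitrary kernels on the Barron class.
\item Second, we show that for the logistic loss, adapting the kernel to the data does not remove the curse (Theorem \ref{thm:tuned}). The learner may know the marginal distribution, build $n$ kernels from it and from the inputs, and let an oracle select the best of the resulting classifiers.
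\item Third, we show that the exponent $1/d$ is not forced by the use of fixed features (Theorem \ref{thm:features}). In large dimension, a suitable fixed feature space with a nonconvex fit outperforms all the kernel classifiers of Theorem \ref{thm:main}.
\end{itemize}

\subsection{Organization}
Section \ref{sec:background} fixes the setting, and Section \ref{sec:review} reviews earlier work. The theorems are stated in Section \ref{sec:results} and proved in Section \ref{sec:proofs}.

\section{Background}\label{sec:background}
\subsection{Basic setup}
We observe independent copies $(X_1,Y_1),\dots,(X_n,Y_n)$ of a pair $(X,Y)\in[0,1]^d\times\{-1,1\}$ with law $P$ and marginal $P_X$. Let $\eta(x)=P(Y=1\mid X=x)$ and $\xi=2\eta-1$. A real function $f$ defines the classifier $\sgn f$, where $\sgn 0=1$. Its excess risk is
\[
\mathcal E_P(f)=P(\sgn f(X)\ne Y)-P(\sgn\xi(X)\neq Y)=\int|\xi|\,\mathbf 1\{\sgn f\ne\sgn\xi\}\,dP_X .
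\]
We write $\mu(f)$ for the integral of $f$ with respect to a measure $\mu$.

\subsection{Surrogate losses and kernel classifiers}
Let $\phi:\mathbb R\to[0,\infty)$ be convex, let $\lambda>0$, and let $K$ be a positive semidefinite kernel on $[0,1]^d$ with reproducing kernel Hilbert space $\mathcal H_K$. The associated \emph{kernel classifier} is the sign of
\begin{equation}\label{eq:machine}
\hf_{K,\lambda}=\argmin_{f\in\mathcal H_K}\ \frac1n\sum_{i=1}^n\phi(Y_if(X_i))+\lambda\norm f_{\mathcal H_K}^2 .
\end{equation}
The hinge loss $\phi(u)=(1-u)_+$ gives the SVM, and $\phi(u)=\log(1+e^{-u})$ gives kernel logistic regression. Adding a large constant to $K$ provides a weakly penalized intercept.

\subsection{The Barron class}
\begin{definition}
Let $\mathcal B$ be the set of real functions on $[0,1]^d$ of the form $\xi(x)=\int e^{i\omega\cdot x}\,dF(\omega)$, where $F$ is a complex measure with $\int(1+\norm\omega_1)\,d|F|(\omega)\le1/2$. Fix $C_0\ge1$. For $\alpha\ge0$, let $\mathcal P_{d,\alpha}$ be the set of distributions $P$ with $\xi\in\mathcal B$ and
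\begin{equation}\label{eq:margin}
P_X(0<|\xi|\le u)\le C_0u^\alpha\qquad\text{for all }u>0 .
\end{equation}
\end{definition}
Condition \eqref{eq:margin} is the margin assumption in the form used in \cite{AT07,KSH23}. Every $P\in\mathcal P_{d,\alpha}$ has $1/4\le\eta\le3/4$ and satisfies the distributional assumptions of \cite{KSH23}. Our lower bounds therefore also hold for the larger class considered there. As in that paper, $P_X$ is not required to have a density.

\section{Review of existing works}\label{sec:review}
\subsection{Results for real-valued losses}
Barron's width bound has been extended to random features and kernels in \cite{EW20,WL21,Hsu25}. For regression over related classes, networks are nearly minimax optimal \cite{PN23,MY26} and linear estimators are not \cite{PN23}. Lower bounds for the hinge risk of kernel predictors appear in \cite{DM20}. These results do not bound $\mathcal E_P$ from below, because calibration inequalities only bound $\mathcal E_P$ from above by the surrogate excess risk. Upper bounds for kernel classifiers under other regularity assumptions can be found in \cite{StS07,LLHL24}.

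\subsection{Results for the $0$-$1$ loss}
Sign-rank bounds \cite{For02,BES02} exclude \emph{exact} representation of a class by low-dimensional halfspaces. Kamath, Montasser and Srebro \cite{KMS20} point out that learning only needs approximate representation. They prove dimension lower bounds for the squared loss, and observe that a strong analogue for the $0$-$1$ loss would settle a long-standing question on threshold circuits; see also \cite{AW17}.

Existing $0$-$1$ lower bounds for specific algorithms exploit a symmetry of the algorithm \cite{LZA21}, or exhibit particular features on which convex losses fail \cite{LS10,BLSS12}. The closest result that covers arbitrary kernels is that of Daniely, Linial and Shalev-Shwartz \cite{DLS14}. It bounds the approximation ratio of kernel learners in agnostic learning of large-margin halfspaces, where the labels are adversarial and $\eta$ is unrestricted. Here $\eta$ is regular, and the quantity of interest is the rate of convergence to the Bayes risk.

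\subsection{Origins of the techniques}
Lemma \ref{lem:flat} is a regularized variant of outlier removal \cite{DV04}, and it plays the role that Forster's normalization \cite{For02} plays for sign-rank. The norm comparison \eqref{eq:L1} follows the approach to $L_1$ embeddings in \cite{Tal90}. Theorem \ref{thm:tuned} uses the principle that limited independence fools functions that are close to low-degree polynomials \cite{DGJ10}. Theorem \ref{thm:features} adapts the low-degree interpolation behind the non-rigidity of Hadamard matrices \cite{AW17}. Malykhin \cite{Mal24} has used such ideas to approximate the Walsh and trigonometric systems in weak metrics.

\section{Main Results}\label{sec:results}
For a convex loss $\phi$ and $u>0$, put
\[
\Gamma(u)=\frac{\phi(u)+\phi(-u)-2\phi(0)}{u}.
\]
This function is nonnegative and nondecreasing.

\begin{assumption}[Loss]\label{ass:loss}
The loss $\phi\ge0$ is convex and differentiable at $0$, with $\phi'(0)<0$. There are $c,C>0$ such that $\Gamma(u)\le Cu$ for $0<u\le1$, and $\Gamma(au)\ge c\min\{a\Gamma(u),1\}$ for all $a\ge1$ and $u>0$.
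\end{assumption}
The hinge loss qualifies, since $\Gamma(u)=(1-1/u)_+$. So does every nonnegative convex loss that is twice differentiable at $0$ with $\phi'(0)<0<\phi''(0)$, since then $\Gamma(u)\asymp u$ on $(0,1]$. This covers the logistic, exponential, squared and squared hinge losses.

\begin{assumption}[Scale]\label{ass:scale}
For a fixed $A>0$, we have $n^{-A}\le K(x,x)/\lambda\le n^A$ for all $x\in[0,1]^d$.
\end{assumption}
The constant $A$ is arbitrary. For example, every kernel with $K(x,x)=1$ is allowed, with any bandwidth and any $\lambda\in[n^{-A},n^A]$.

\subsection{The optimal rate of kernel classifiers}
\begin{theorem}\label{thm:main}
Let $\phi$ satisfy Assumption \ref{ass:loss}. Let $\alpha\ge0$, $b_\alpha=3(1+2\alpha+2\alpha^2)$ and $d>2b_\alpha$. For all $A,\varepsilon>0$ and all sufficiently large $n$,
\[
n^{-\frac{b_\alpha}{d}-\varepsilon}\ \le\ \inf_{K,\lambda}\ \sup_{P\in\mathcal P_{d,\alpha}}E\,\mathcal E_P(\hf_{K,\lambda})\ \le\ C\,n^{-\frac{1+\alpha}{d+2+\alpha}} .
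\]
The infimum is over all deterministic pairs $(K,\lambda)$ that satisfy Assumption \ref{ass:scale}, and $C$ depends only on $d$, $\alpha$ and $C_0$.
\end{theorem}

For $\alpha=0$, a kernel classifier thus needs $\epsilon^{-d/3+o(1)}$ samples to guarantee excess risk $\epsilon$, whereas $\epsilon^{-4-o(1)}$ samples suffice for a network \cite{FL93}.

The proof distinguishes two cases. If the effective dimension of the kernel is large, there is a set of points on which the classifier follows the label noise. If it is small, the fitted function is nearly uncorrelated with $\xi$. It could then have mostly correct signs only if its $L_1$ norm were carried by rare large values. We construct a marginal distribution under which the label noise forces the minimizer of \eqref{eq:machine} to be spread out.

\subsection{Learned and tuned kernels}
The hard marginal in Theorem \ref{thm:main} depends on $(K,\lambda)$, so one may hope to avoid it by adapting the kernel. For the logistic loss, a single marginal is hard for all kernels.

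\begin{theorem}\label{thm:tuned}
Let $\phi$ be the logistic loss and let $d\ge256(1+\alpha)^2$. For all sufficiently large $n$, there is a probability measure $\mu_n$ on $[0,1]^d$ with the following property. Let $(K_1,\lambda_1),\dots,(K_n,\lambda_n)$ be any kernels and regularization parameters. They may depend on $\mu_n$, on $X_1,\dots,X_n$ and on independent randomness. Then
\[
\sup_{P\in\mathcal P_{d,\alpha}:\ P_X=\mu_n}E\min_{1\le l\le n}\mathcal E_P(\hf_{K_l,\lambda_l})\ \ge\ n^{-8(1+\alpha)/\sqrt d}.
\]
\end{theorem}
Assumption \ref{ass:scale} is not needed here. The theorem covers random features and kernels learned from any amount of unlabeled data. Since the minimum is inside the expectation, it also covers cross-validation among $n$ candidates.

\subsection{Fixed features with a nonconvex fit}
\begin{theorem}\label{thm:features}
There are absolute constants $c,C>0$ such that the following holds for $d\ge2$. For all sufficiently small $\epsilon>0$, there is a linear space $V_\epsilon$ of functions on $[0,1]^d$ with $\dim V_\epsilon\le\epsilon^{-C\sqrt d\log d}$ such that, for every $\xi\in\mathcal B$ and every probability measure $\mu$, some $f\in V_\epsilon$ satisfies
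\[
\mu(|f-\xi|>\epsilon)\le\epsilon .
\]
For a suitable $\epsilon=\epsilon_n$ and all large $n$, a minimizer $\widetilde f$ of the empirical $0$-$1$ loss over $V_\epsilon$ satisfies
\[
\sup_{P\in\mathcal P_{d,0}}E\,\mathcal E_P(\widetilde f)\le n^{-c/(\sqrt d\log d)} .
\]
\end{theorem}
In $L_2$, accuracy $\epsilon$ requires dimension of order at least $\epsilon^{-d}$ \cite{Bar93}. Theorem \ref{thm:features} shows that Theorem \ref{thm:main} cannot be deduced from the fact that $\hf_{K,\lambda}$ lies in a space of dimension $n$ that does not depend on the labels.

\section{Proofs}\label{sec:proofs}
\subsection{Preliminaries}
Throughout, $n$ is large, the other parameters are fixed, and all estimates are uniform in the kernel. We write $U\lesssim V$ or $U=\Ot(V)$ if $|U|\le C(\log n)^CV$ for a constant $C$. An event holds \emph{with high probability} if it fails with probability at most $n^{-c}$ for some $c>0$. An event of probability $\gtrsim1$ keeps this property when it is intersected with finitely many events of high probability.

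For a prime $q$, identify the grid $G=\{0,1/q,\dots,(q-1)/q\}^d$ with $\mathbb F_q^d$, and let $[\omega,x]\in\mathbb F_q$ be the standard bilinear form. Put $t_q=1/(q\log^2q)$.

\begin{lemma}\label{lem:barron}
Let $\chi:\mathbb F_q\to\{-1,0,1\}$ be constant on each of three arcs that partition $\mathbb F_q$. Let $\omega\in\mathbb F_q^d$, $\omega_0\in\mathbb F_q$ and $0<t\le t_q$. If $q$ is large in terms of $d$, there is $\xi\in\mathcal B$ with $\xi(x)=t\chi([\omega,x]+\omega_0)$ on $G$. If $P_X$ is supported on $G$ and $P_X(\xi\ne0)\le t^\alpha$, the resulting distribution belongs to $\mathcal P_{d,\alpha}$.
\end{lemma}
\begin{proof}
The discrete Fourier coefficients of an arc, and hence those of $\chi$, have $\ell_1$ norm $O(\log q)$. On $G$, the character $\exp(2\pi ij[\omega,x]/q)$ equals $\exp(2\pi i\,\omega^{(j)}\cdot x)$, where $\omega^{(j)}\in\{0,\dots,q-1\}^d$ is the reduction of $j\omega$ modulo $q$. Taking real parts gives a representation with $\int(1+\norm\cdot_1)\,d|F|=O(tdq\log q)=o(1)$. Condition \eqref{eq:margin} holds because $|\xi|\in\{0,t\}$ on $G$.
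\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}
After rescaling $\phi$ and $K$ and enlarging $A$, we may assume that $\phi'(0)=-1$, that $n^{-A}\le K(x,x)\le n^A$, and that $\hf$ minimizes $\sum_i\phi(Y_if(X_i))+\frac12\norm f^2$. In this proof, $\norm\cdot$ and $\ip\cdot\cdot$ applied to functions refer to the reproducing kernel Hilbert space. Put $\Phi_x=K(x,\cdot)$ and $\psi(u)=\phi(u)-\phi(0)+u\ge0$.

Suppose the sample is grouped at points $x_j$, with $n_j^+$ positive and $n_j^-$ negative labels in group $j$. Put $n_j=n_j^++n_j^-$ and $S_j=n_j^+-n_j^-$. Up to a constant, the objective is
\begin{equation}\label{eq:obj}
-\sum_jS_jf(x_j)+\Psi(f)+\tfrac12\norm f^2,\qquad\Psi(f)=\sum_j\psi_j(f(x_j)),
\end{equation}
where $\psi_j(u)=n_j^+\psi(u)+n_j^-\psi(-u)$ is convex, $\psi_j(0)=\psi_j'(0)=0$, and
\begin{equation}\label{eq:psi}
\min\{n_j^+,n_j^-\}\,|u|\,\Gamma(|u|)\le\psi_j(u)\le n_j|u|\,\Gamma(|u|).
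\end{equation}

\paragraph{The upper bound.} Partition $[0,1]^d$ into cubes of side $h$. Let $K(x,y)$ be the indicator that $x$ and $y$ lie in the same cube. By \eqref{eq:obj}, $\sgn\hf$ is the majority vote in each cube. The oscillation of $\xi$ on a cube is at most $h$. By \eqref{eq:margin}, the cubes with $\inf|\xi|\le h$ therefore contribute $O(h^{1+\alpha})$ in total. On any other cube, $\xi$ has constant sign and $u\le|\xi|\le2u$ for some $u>h$. If the cube has mass $w$, Bernstein's inequality bounds its expected contribution by $2uw\,e^{-cnwu^2}=O(1/(nh))$. The risk is thus $O(h^{1+\alpha}+n^{-1}h^{-d-1})$, and we take $h\asymp n^{-1/(d+2+\alpha)}$.

\paragraph{Parameters for the lower bound.} Choose a prime $q\in[n^{3/d},2n^{3/d}]$, so that $N=|G|$ lies in $[n^3,2^dn^3]$. Put
\[
t=t_q,\qquad\Lambda=n^\varepsilon,\qquad p=t^\alpha\Lambda^{-10},\qquad\beta=p^2\Lambda^{-36},\qquad t_*=\min\{t,\beta\Lambda^{-2}\}.
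\]
We will find $P\in\mathcal P_{d,\alpha}$ with
\begin{equation}\label{eq:goal}
E\,\mathcal E_P(\hf)\gtrsim\min\{t_*^{1+\alpha},\ t^{1+2\alpha}\Lambda^{-38}\}.
\end{equation}
Both terms are at least $n^{-b_\alpha/d-O(\varepsilon)}$, so this suffices. Since $d>2b_\alpha$, we may take $\varepsilon$ so small that
\begin{equation}\label{eq:param}
t\le\Lambda^{-6},\qquad p\sqrt n\ge\Lambda^6,\qquad t_*^{1+\alpha}\sqrt n\ge\Lambda .
\end{equation}
Fix a function $\chi$ with $\chi(0)=0$ that takes each of the values $-1,0,1$ on an arc of length at least $q/4$. All marginals will be supported on $G$. By the representer theorem we may restrict $K$ to $G$, so the Hilbert space is finite-dimensional.

\paragraph{Step 1: a measure without outliers.} For a probability measure $\mu$ on $G$ and $\theta>0$, define
\begin{gather*}
\Sigma=\int\Phi_x\otimes\Phi_x\,d\mu(x),\qquad R_\theta=(\Id+\theta n\Sigma)^{-1},\qquad k_\theta(x,y)=\ip{\Phi_x}{R_\theta\Phi_y},\\
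\kappa_\theta=\tr(R_\theta\Sigma)=\int k_\theta(x,x)\,d\mu,\qquad
\gamma_\theta^2=n\tr\big((R_\theta\Sigma)^2\big)=n\iint k_\theta^2\,d\mu\,d\mu,\qquad s_\theta=\kappa_\theta+\gamma_\theta .
\end{gather*}
For a ridge estimator fitted to pure noise, $\kappa_\theta$ measures the effect of a label on the fit at its own location, and $\gamma_\theta$ measures the joint effect of the other labels. In terms of the eigenvalues of $\Sigma$, one checks that
\begin{equation}\label{eq:spectral}
\gamma_\theta^2\le\kappa_\theta/\theta,\qquad\theta\kappa_\theta\le\max\{1,\theta\}\kappa_1,\qquad s_\theta\le s_{\theta/2}\le2s_\theta .
\end{equation}

\begin{lemma}\label{lem:flat}
There are a probability measure $\mu$ on $G$ with all masses at most $2/N$, and a geometric progression $\Theta$ of ratio $2$ with $\max\Theta\in[\Lambda^4/2,\Lambda^4]$ and $\min\Theta\le n^{-A-3}$, such that for all $\theta\in\Theta$ and all $x$ in the support of $\mu$,
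\begin{equation}\label{eq:flat}
k_\theta(x,x)\lesssim\kappa_\theta,\qquad n\int k_\theta(x,y)^2\,d\mu(y)\lesssim\gamma_\theta^2 .
\end{equation}
\end{lemma}
\begin{proof}
For $i=1,2$, let $\rho_i(z)=\int_0^zy^{i-1}(1+y)^{-i}\,dy$. From $\log(1+z)\le z$ and $\rho_2(z)\le\frac z{1+z}\rho_1(z)$ we get
\begin{equation}\label{eq:rho}
\rho_i(z)\le(1+\log(1+z))\,z\rho_i'(z),\qquad z\ge0 .
\end{equation}
Let $\Theta_0=\{\Lambda^4,\Lambda^4/2,\dots\}$, stopped at the first element below $n^{-A-3}$. For weights $w\in[0,1]^G$ with average $\bar w\ge1/2$ and for $\vartheta\in\Theta_0$, put
\[
T_\vartheta(w)=\frac{\vartheta n}N\sum_xw_x\,\Phi_x\otimes\Phi_x,\qquad F_{\vartheta,i}(w)=\tr\rho_i(T_\vartheta(w)).
\]
The trace and the largest eigenvalue of $T_\vartheta(w)$ lie between $n^{-C}$ and $n^C$, so $|\log F_{\vartheta,i}|=O(\log n)$. Let $w$ minimize
\[
\sum_{\vartheta\in\Theta_0}\sum_{i=1,2}\log F_{\vartheta,i}(w)+(1-\bar w)\log^3n
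\]
over these weights. The double sum is $O(\log^2n)$, so comparison with $w\equiv1$ gives $\bar w>1/2$. Any positive coordinate $w_x$ may therefore be decreased, and the partial derivative in $w_x$ must be nonpositive. Each $F_{\vartheta,i}$ is nondecreasing in $w_x$. Hence, with $T=T_\vartheta(w)$,
\[
\vartheta n\ip{\Phi_x}{\rho_i'(T)\Phi_x}=N\frac{\partial F_{\vartheta,i}}{\partial w_x}\le F_{\vartheta,i}\log^3n\lesssim\tr(T\rho_i'(T)),
\]
where the last step uses \eqref{eq:rho}. Take $\mu(\{x\})=w_x/(N\bar w)$ and $\Theta=\bar w\Theta_0$. For $\theta=\bar w\vartheta$ we have $T=\theta n\Sigma$, $\rho_1'(T)=R_\theta$ and $\rho_2'(T)=\theta nR_\theta\Sigma R_\theta$. The cases $i=1,2$ are then the two claims.
\end{proof}

We fix $\mu$ and $\Theta$ from now on. Step 2 treats the case $\kappa_1\ge\beta$, and Steps 3 to 6 treat the case $\kappa_1<\beta$.

\paragraph{Step 2: large effective dimension.} Assume $\kappa_1\ge\beta$. We use the restricted invertibility theorem \cite[Theorem 2]{SpS12}: a matrix $V$ with $N$ columns has $\lfloor\norm V_F^2/(4\norm V_{\rm op}^2)\rfloor$ columns whose Gram matrix has all eigenvalues at least $\norm V_F^2/(4N)$.

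Take the columns $\mu(\{x\})^{1/2}R_1^{1/2}\Phi_x$. Then $\norm V_F^2=\kappa_1$ and $\norm V_{\rm op}^2\le1/n$. Since $\mu(\{x\})\le2/N$ and $K-k_1$ is positive semidefinite, we obtain $U\subset G$ with $|U|\ge\lfloor\beta n/4\rfloor$ and
\begin{equation}\label{eq:RI}
(K(x,y))_{x,y\in U}\succeq(\beta/8)\,\Id .
\end{equation}
Put $\nu=(\Lambda t_*)^{-2}\ge\Lambda^2/\beta^2$ and $m=\lfloor nt_*^\alpha/(2\nu)\rfloor$. By \eqref{eq:param}, $m\to\infty$ and $m\sqrt\nu\ge\sqrt n$. Also $m\le(|U|-1)/4$.

Fix $x_0\in U$. By averaging over $\omega$, there are $\omega$ and distinct $x_1,\dots,x_m\in U$ with $\chi([\omega,x_j-x_0])=1$. Give mass $\nu/n$ to each of these points, and give the remaining mass, which is at least $1/2$, to $x_0$. Lemma \ref{lem:barron} yields $P\in\mathcal P_{d,\alpha}$ with $\xi(x_0)=0$ and $\xi(x_j)=t_*$ for $j\ge1$.

With high probability, $\min\{n_j^+,n_j^-\}\ge2|S_j|$ for all $j\ge0$, and we work on this event. Since $\phi(-u)\ge\phi(0)+u$ and $\phi(u)\ge0$, we have $\Gamma(u)\ge1/2$ for $u\ge2\phi(0)$. By \eqref{eq:psi}, $S_ju-\psi_j(u)\le2\phi(0)|S_j|$ for every $u$. Comparing $\hf$ with $0$ in \eqref{eq:obj} gives
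\[
\norm{\hf}^2\le4\phi(0)\sum_{j\ge0}|S_j| .
\]
The right side has expectation $O(m\sqrt\nu+\sqrt n)=O(m\sqrt\nu)$.

By optimality, $\hf=\sum_ja_j\Phi_{x_j}$ with $a_j\in S_j-\partial\psi_j(\hf(x_j))$. If $S_j\le-\sqrt\nu$ and $\hf(x_j)\ge0$, then $a_j\le-\sqrt\nu$. By \eqref{eq:RI}, the number of such $j$ is at most $8\norm{\hf}^2/(\beta\nu)$, whose expectation on our event is $O(m/\Lambda)$. For $j\ge1$, $S_j$ has mean $\sqrt\nu/\Lambda$ and variance $(1-o(1))\nu$. The central limit theorem gives $\Pr(S_j\le-\sqrt\nu)\ge1/10$. On average, at least $m/20$ of the points $x_1,\dots,x_m$ are therefore misclassified. Each costs $t_*\nu/n$, which proves \eqref{eq:goal} in this case.

\paragraph{Step 3: the scale of the solution.} Assume now that $\kappa_1<\beta$. By \eqref{eq:spectral}, $\theta s_\theta\le2\Lambda^2\sqrt\beta$ for all $\theta\in\Theta$. Let $\theta$ be the smallest element of $\Theta$ with
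\begin{equation}\label{eq:theta}
\Gamma(\Lambda s_\theta)\le\theta s_\theta/\Lambda^2 .
\end{equation}
The largest element qualifies, because there $\Lambda s_\theta\le1$ and $\Gamma(\Lambda s_\theta)\le C\Lambda s_\theta$. We drop the subscript $\theta$ and put
\[
\delta=\theta s\le2p\Lambda^{-16}.
\]
If $\theta\ne\min\Theta$, then \eqref{eq:theta} fails at $\theta/2$, so $\Gamma(2\Lambda s)\ge\delta/(2\Lambda^2)$ by \eqref{eq:spectral}. In that case Assumption \ref{ass:loss} gives
\begin{equation}\label{eq:growth}
\Gamma(a\Lambda^3s)\gtrsim a\delta\qquad\text{for }1\le a\le1/\delta .
\end{equation}
Let $\norm f_*^2=\ip f{R^{-1}f}=\norm f^2+\theta n\mu(f^2)$. Supremum norms are taken over the support of $\mu$. Since $f(x)=\ip{R^{-1/2}f}{R^{1/2}\Phi_x}$, \eqref{eq:flat} gives $\norm f_\infty\lesssim\sqrt\kappa\norm f_*$.

\paragraph{Step 4: the distribution.} For $\iota\in\{-1,0,1\}$, let $G_\iota=\{x:\chi([\omega,x]+\omega_0)=\iota\}$ and $\mu_\iota=\mu(\cdot\mid G_\iota)$. For uniformly random $(\omega,\omega_0)$, the events $\{x\in G_\iota\}$ are pairwise independent and have a common probability, which is at least $1/4$. For any Hilbert space valued function $H$ with $\mu(H)=0$, we therefore have
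\[
E\Big\|\int_{G_\iota}H\,d\mu\Big\|^2\le\frac2N\,\mu(\norm H^2).
\]
Similarly, $\mu(G_\iota)$ has variance at most $2/N$. Apply this to the centered versions of $R^{1/2}\Phi_x$, of $R^{1/2}\Phi_x\otimes R^{1/2}\Phi_x$ and of $k(x,x)$. By Markov's inequality, we can fix $(\omega,\omega_0)$ such that, for all $\iota$ and all $f,f'$,
\begin{gather}
\mu_\iota\le5\mu,\qquad\int k(x,x)\,d\mu_\iota\ge\kappa/2,\qquad\norm{R^{1/2}(\mu_\iota(\Phi)-\mu(\Phi))}\lesssim\sqrt{\kappa/N},\label{eq:M1}\\
|\mu_\iota(ff')-\mu(ff')|\lesssim\kappa N^{-1/2}\norm f_*\norm{f'}_* .\label{eq:M2}
\end{gather}
Write $\norm f_1=\mu_0(|f|)$. Recall that $N\ge n^3$ and $\theta\kappa\le\delta$. By \eqref{eq:M2},
\[
\theta n\mu(f^2)\le\theta n\norm f_\infty\norm f_1+o(1)\norm f_*^2,
\]
so $\norm f_*\lesssim\norm f+\theta n\sqrt\kappa\norm f_1$. Substituting this in \eqref{eq:M2} gives
\begin{equation}\label{eq:transfer}
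|\mu_\iota(gf)-\mu(gf)|\lesssim\frac{\norm g_*}{\sqrt{n\kappa}}\Big(\frac{\kappa^{3/2}}n\norm f+\delta\kappa\norm f_1\Big)\qquad\text{for all }f,g .
\end{equation}

\begin{lemma}\label{lem:sum}
Let $(x_j,\zeta_j)$, $1\le j\le l\le n$, be independent pairs. Suppose that $|\zeta_j|\lesssim1$ surely and that the law of $x_j$ is at most $5\mu$. Put $w=\sum_j(\zeta_j\Phi_{x_j}-E\zeta_j\Phi_{x_j})$. There is a random variable $Z$, with $EZ^4\lesssim1$ and $Z\lesssim1$ with high probability, such that
\begin{gather*}
\norm{Rw}_*\le Z\sqrt{l\kappa},\qquad\norm{Rw}_\infty\le Z\big(\gamma\sqrt{l/n}+\kappa\big),\\
|\ip wf|\lesssim Z\big(\sqrt{l\kappa}\,\norm f+n\delta\norm f_1\big)\quad\text{for all }f .
\end{gather*}
The centering may be omitted if each $E\zeta_j\Phi_{x_j}$ is an $\Ot(1)$ multiple of $\mu_1(\Phi)-\mu_{-1}(\Phi)$.
\end{lemma}
\begin{proof}
We have $\norm{Rw}_*=\norm{R^{1/2}w}$, and $R^{1/2}w$ is a sum of independent centered vectors of norm $\Ot(\sqrt\kappa)$. The first bound follows from Hoeffding's inequality in Hilbert space. By \eqref{eq:flat}, $(Rw)(x)$ is a sum of independent centered terms of size $\Ot(\kappa)$ with total variance $\Ot(l\gamma^2/n)$. The second bound follows from Bernstein's inequality and a union bound over $x$. In both cases the tails are exponential, which gives the moment bound. By \eqref{eq:M1}, omitting the centering changes the two norms by $\Ot(\sqrt{\kappa/n})$ and $\Ot(\kappa/\sqrt n)$, respectively.

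For the third bound, put $g=Rw$ and write $\ip wf=\ip gf+\theta n\mu(gf)$. Replace $\mu$ by $\mu_0$ using \eqref{eq:transfer}, and apply the first two bounds.
\end{proof}

We now draw the marginal at random. Let $m=\lceil n/\log^2n\rceil$. Split $\{1,\dots,m\}$ into a set $I_1$ of size $r=\lceil pm\rceil$ and its complement $I_0$, so that $pn\lesssim r\le pn$. For $j\in I_0$, put $c_j=0$. For $j\in I_1$, let $c_j$ be a uniform sign. Draw $x_j$ from $\mu_{c_j}$, independently over $j$. Let $P_X=m^{-1}\sum_j\delta_{x_j}$ and $\xi(x_j)=tc_j$. By Lemma \ref{lem:barron}, every realization belongs to $\mathcal P_{d,\alpha}$. It is enough to prove \eqref{eq:goal} on average over these realizations.

Generate the sample by drawing indices $j$ uniformly. The counts $n_j$ are independent of the points, and with high probability they all lie in $[\frac12\log^2n,2\log^2n]$. Condition on such counts. The triples $(x_j,c_j,S_j)$ are then independent. With high probability, both labels occur in every group.

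\paragraph{Step 5: large values of the solution carry little weight.} For $i=0,1$, put
\[
v_i=\sum_{j\in I_i}S_j\Phi_{x_j},\qquad g_i=Rv_i,\qquad g=g_0+g_1,\qquad h=\hf-g .
\]
All estimates in this step hold with high probability. By Lemma \ref{lem:sum}, $\norm{g_i}_\infty\lesssim s$ and $\norm{g_i}_*\lesssim\sqrt{n\kappa}$. In particular $\norm g_\infty\le\Lambda s$, so \eqref{eq:psi} and \eqref{eq:theta} give $\Psi(g)\le n\delta s/\Lambda$. Compare $\hf$ with $g$ in \eqref{eq:obj}, using $v_0+v_1-g=\theta n\Sigma g$. This gives the key inequality
\begin{equation}\label{eq:key}
0\le\Psi(\hf)+\tfrac12\norm h^2\le\theta n\,\mu(gh)+n\delta s/\Lambda .
\end{equation}
By \eqref{eq:transfer}, $\theta n|\mu(gh)|\lesssim n\delta\norm h_1+\delta\sqrt s\,\norm h$. With $M=\norm h_1+s$, it follows that
\begin{equation}\label{eq:energy}
\Psi(\hf)+\norm h^2\lesssim n\delta M .
\end{equation}

Next we compare $\norm\cdot_1$ with its empirical version. Let $\mathcal F=\{f:\sqrt{\kappa/n}\,\norm f+\delta\norm f_1\le1\}$. Symmetrization, the contraction principle and Lemma \ref{lem:sum}, with Rademacher variables $\zeta_j$, give
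\[
E\sup_{f\in\mathcal F}\Big|\sum_{j\in I_0}\big(|f(x_j)|-\norm f_1\big)\Big|\lesssim n .
\]
With high probability, the supremum is thus at most $\Lambda|I_0|$. By homogeneity, and since $\Lambda\delta\le1/2$,
\begin{equation}\label{eq:L1}
\norm f_1\lesssim\frac1n\sum_j|f(x_j)|+\Lambda\sqrt{\kappa/n}\,\norm f\qquad\text{for all }f .
\end{equation}

Write $\av$ for the average over $j\in I_1$, with functions evaluated at $x_j$. Put $B=\Lambda^{13}s/p$. We claim that
\begin{equation}\label{eq:nospike}
\norm h_1\lesssim\Lambda^4s,\qquad\norm h^2\lesssim pn\Lambda^{-12}s,\qquad\av\big(|\hf|\,\mathbf 1\{|\hf|>B\}\big)\lesssim\Lambda^{-6}s .
\end{equation}
The second bound follows from the first and \eqref{eq:energy}.

If $\theta=\min\Theta$, then \eqref{eq:energy} gives $\norm h_\infty^2\le n^A\norm h^2\lesssim n^{-2}s(\norm h_\infty+s)$. So $\norm h_\infty\le s$, and the claim follows. Otherwise, \eqref{eq:psi}, \eqref{eq:growth} and \eqref{eq:energy} give
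\begin{equation}\label{eq:tail}
\sum_j|\hf(x_j)|\,\mathbf 1\{|\hf(x_j)|>a\Lambda^3s\}\le\frac{\Psi(\hf)}{\Gamma(a\Lambda^3s)}\lesssim\frac{nM}a,\qquad1\le a\le1/\delta .
\end{equation}
Take $a=\Lambda$ and apply \eqref{eq:L1} to $h$. Since $\kappa\le M$, we get $M\lesssim\Lambda^4s+M/\Lambda+\Lambda\sqrt\delta\,M$. Hence $M\lesssim\Lambda^4s$. Taking $a=\Lambda^{10}/p$ in \eqref{eq:tail} now gives the third bound, and the claim is proved.

In particular, if $w$ is a sum over $I_1$ as in Lemma \ref{lem:sum}, then with high probability
\begin{equation}\label{eq:test}
|\ip wh|/r\lesssim\Lambda^{-6}s .
\end{equation}
The dependence of $h$ on the data is harmless, because the lemma is uniform in $f$.

\paragraph{Step 6: the solution is uncorrelated with $\xi$, but not small.} Let $u=\sum_{j\in I_1}c_j\Phi_{x_j}$. With high probability, $\norm{Ru}_\infty\lesssim s$. We have $\ip ug=\sum_jS_j(Ru)(x_j)$. Conditionally on the points, Hoeffding's inequality bounds this sum by $\Ot(s(\sqrt n+tr))$. By \eqref{eq:param} and \eqref{eq:test}, with high probability
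\begin{equation}\label{eq:uncorr}
|\av(c\hf)|=|\ip ug+\ip uh|/r\lesssim\Lambda^{-6}s .
\end{equation}
We show next that, with probability $\gtrsim1$,
\begin{equation}\label{eq:large}
\av|\hf|\gtrsim\Lambda^{-5}s .
\end{equation}

\emph{Case 1: $\kappa\ge\Lambda^{-5}s$.} Write
\[
\sum_{j\in I_1}S_j\hf(x_j)=\norm{g_1}_*^2+\sum_{j\in I_0}S_jg_1(x_j)+\ip{v_1}h .
\]
With high probability, the second term is $\Ot(s\sqrt n)$ by Hoeffding's inequality. The last two terms are then $\Ot(r\Lambda^{-6}s)$. Given the points, the $S_j$ are independent with variance at least $1$. So \eqref{eq:M1} gives
\[
E\norm{g_1}_*^2\ge\sum_{j\in I_1}Ek(x_j,x_j)\ge r\kappa/2,
\]
while $E\norm{g_1}_*^4\lesssim(r\kappa)^2$ by Lemma \ref{lem:sum}. By the Paley--Zygmund inequality, $\norm{g_1}_*^2\ge r\kappa/4$ with probability $\gtrsim1$. Since $|S_j|\lesssim1$, \eqref{eq:large} follows.

\emph{Case 2: $\kappa<\Lambda^{-5}s$.} Now $\gamma=(1-o(1))s$. Since $p\le\Lambda^{-10}$, Lemma \ref{lem:sum} gives $\norm{g_1}_\infty\lesssim\Lambda^{-5}s$ with high probability. By \eqref{eq:M2} with $f=f'=k(y,\cdot)$,
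\[
E\mu(g_0^2)=\sum_{j\in I_0}n_j\iint k^2\,d\mu_0\,d\mu=(1-o(1))\gamma^2+\Ot(\kappa^2/\sqrt n)\ge s^2/2 .
\]
Also $E\norm{g_0}_\infty^4\lesssim s^4$. So $\mu(g_0^2)\ge s^2/4$ with probability $\gtrsim1$.

Condition on the groups in $I_0$, which determine $g_0$. The points indexed by $I_1$ are independent with law $\mu'=(\mu_1+\mu_{-1})/2$. With high probability, Hoeffding's inequality and \eqref{eq:M2} give $\av(g_0^2)=\mu(g_0^2)+o(s^2)$, and the supremum bounds give $\av(g_0g_1)=o(s^2)$. Apply \eqref{eq:test} to the centered sum with $\zeta_j=g_0(x_j)/s$, and then use \eqref{eq:transfer} and \eqref{eq:nospike}. This gives
\[
\av(g_0h)=\mu'(g_0h)+o(s^2)=\mu(gh)-\mu(g_1h)+o(s^2).
\]
By \eqref{eq:key}, $\mu(gh)\ge-s^2/\Lambda$. By \eqref{eq:transfer} and \eqref{eq:nospike}, $|\mu(g_1h)|\le\norm{g_1}_\infty\norm h_1+o(s^2)=o(s^2)$. Altogether, $\av(g_0\hf)\ge s^2/5$ with probability $\gtrsim1$. Since $\norm{g_0}_\infty\lesssim s$, \eqref{eq:large} follows.

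\medskip
To conclude, let $W=\{j\in I_1:c_j\hf(x_j)<0\}$. By \eqref{eq:large}, \eqref{eq:uncorr} and \eqref{eq:nospike}, with probability $\gtrsim1$,
\[
\Lambda^{-5}s\lesssim\av|\hf|-\av(c\hf)=\frac2r\sum_{j\in W}|\hf(x_j)|\le\frac{2B|W|}r+\Ot(\Lambda^{-6}s).
\]
Hence $|W|\gtrsim rp\Lambda^{-18}$, and $\mathcal E_P(\hf)\ge t|W|/m\gtrsim tp^2\Lambda^{-18}=t^{1+2\alpha}\Lambda^{-38}$. This proves \eqref{eq:goal} and the theorem. \qed

\subsection{Proof of Theorem \ref{thm:tuned}}
In this proof, $\norm\cdot$ is the Euclidean or operator norm, and the notation of the previous proof is reset, except for the group sizes $n_j$ and label sums $S_j$.

An \emph{odd expression} in a vector $z$ of length at most $n$ is built from $z$ by a bounded number of operations of two kinds. The first is multiplication by a deterministic square matrix of bounded norm. The second is the coordinatewise product of three odd expressions. Every odd expression is a homogeneous polynomial map of odd degree.

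\begin{lemma}\label{lem:tree}
Let $z$ have independent symmetric coordinates with $E|z_j|^l\le C_l\sigma^l$ for every $l$. If $T$ is an odd expression of degree $i$ and $w$ is a deterministic unit vector, then $E|\ip w{T(z)}|^l\le\sigma^{il}n^{o(1)}$ for every fixed $l$.
\end{lemma}
\begin{proof}
By homogeneity, take $\sigma=1$. Call a random variable tame if each of its moments is at most $n^{o(1)}$. Bounded sums and products of tame variables are tame, and so is the maximum of $n$ uniformly tame variables. Let $z^{(j)}$ be $z$ with coordinate $j$ resampled. Let $\Delta T$ be the matrix with columns $T(z)-T(z^{(j)})$.

Suppose that $\norm{\Delta T}$ is tame. The variable $F=\ip w{T(z)}$ is odd in $z$, so it has mean zero. The moment version of the Efron--Stein inequality \cite[Theorem 15.5]{BLM13} gives, for $l\ge2$,
\[
E|F|^l\le C_l'\,E\Big(\sum_j\big(F(z)-F(z^{(j)})\big)^2\Big)^{l/2}\le C_l'\,E\norm{\Delta T}^l .
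\]
So $F$ is tame. Taking coordinate vectors for $w$ shows that $\norm{T(z)}_\infty$ is tame too.

It remains to show by induction that $\norm{\Delta T}$ is tame. The matrix $\Delta z$ is diagonal with tame entries, and $\Delta(JT)=J\Delta T$ for a matrix $J$. For a coordinatewise product $T_1T_2T_3$, the matrix $\Delta(T_1T_2T_3)$ is a signed sum of seven terms. Each term is an entrywise product of one, two or three of the matrices $\Delta T_b$, multiplied on the left by $\operatorname{diag}T_b(z)$ for the remaining indices $b$. The operator norm is submultiplicative for entrywise products, so every term has tame norm.
\end{proof}

\paragraph{Step 1: the distribution.} Put $a=\lfloor\sqrt d/8\rfloor\ge1+\alpha$ and $k=64a$, so that $ak\le d$. Choose a prime $q$ between $n^{1/(a+1+\alpha)}$ and twice this number. Put
\[
t=t_q,\qquad\sigma=q^{-1/2},\qquad m=\lfloor nt^\alpha/(2q)\rfloor .
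\]
Then $n\le q^{2a}$, $m+1\le q^a$ and $m=q^{a-o(1)}$.

For distinct $y_1,\dots,y_m\in\mathbb F_{q^a}$, let $x_j=(1,y_j,\dots,y_j^{k-1})\in\mathbb F_{q^a}^k$, regarded as a point of $\mathbb F_q^d=G$. By the Vandermonde determinant, any $k$ of these points are linearly independent. Let $\mu_n$ give mass $q/n$ to each of them and the remaining mass to $x_0=0$.

Let $\chi$ be odd and equal to $1$ on $\{1,\dots,(q-1)/2\}$. Draw $\omega$ uniformly, and put $c_j=\chi([\omega,x_j])$ and $\xi(x_j)=tc_j$. By Lemma \ref{lem:barron}, this defines a random element of $\mathcal P_{d,\alpha}$ with marginal $\mu_n$. We have $c_0=0$. The variables $c_1,\dots,c_m$ are symmetric and $k$-wise independent, and each vanishes with probability $1/q$.

The inputs and the kernels are independent of $\omega$, and we condition on them. With probability $1-o(1)$, we have $n_0\ge q/2$ and $n_j\in[q/2,2q]$ for all $j\ge1$. We assume this from now on.

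Generate each label at $x_j$ by drawing a fair sign and, if $c_j\ne0$, replacing it by $c_j$ with probability $t$. Write
\[
z_j=\sigma S_j/\sqrt{n_j}=z_j^0+z_j',
\]
where $z_j^0$ is computed from the fair signs before replacement. The vector $z^0$ has independent coordinates and is independent of $\omega$. The pairs $(z_j^0,z_j')$ are symmetric and $k$-wise independent. For $j\ge1$ we have $n_jt\le1$, and $z_0'=0$. So the $l$th moments of $z_j$ and $z_j'$ are $O(\sigma^l)$ and $O(\sigma^{2l})$, respectively.

\paragraph{Step 2: a polynomial expansion.} Fix one of the kernels. Rescale it so that $\hf$ minimizes $\sum_i\phi(Y_if(X_i))+\frac12\norm f_{\mathcal H_K}^2$. Stationarity gives
\[
\hf(x_j)=\frac12\sum_lK(x_j,x_l)\big(S_l-n_l\tanh(\hf(x_l)/2)\big).
\]
Put $h_j=\sqrt{q/n_j}\le\sqrt2$, $u_j=\hf(x_j)/(2h_j)$ and $\widetilde K_{jl}=\frac14\sqrt{n_jn_l}\,K(x_j,x_l)$. Let $J=(\Id+\widetilde K)^{-1}\widetilde K$, so that $\norm J\le1$. The equation becomes
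\begin{equation}\label{eq:fixed}
u=J(z+\rho(u)),\qquad\rho(u)_j=u_j-h_j^{-1}\tanh(h_ju_j).
\end{equation}
Its solution is unique, because every solution gives a stationary point of a strictly convex objective.

Each coordinate of $\rho$ is an odd analytic function that starts with a cubic term, and its Taylor coefficients are bounded uniformly in $j$. Solve \eqref{eq:fixed} as a formal power series in $z$. Let $u^{[i]}$ and $\rho^{[i]}$ be the parts of $u$ and $\rho(u)$ of degree $i$. Then $u^{[1]}=Jz$ and $u^{[i]}=J\rho^{[i]}$ for $i\ge3$, and the parts of even degree vanish. Each part of degree at most $L=2a+3$ is a sum of boundedly many odd expressions.

Let $T$ be such a part, of degree $i\le L$. Choose an even $l\in[k/(2i),k/i]$. The polynomial $\ip wT^l$ has degree at most $k$, so its expectation is the same as for fully independent $z_j$. Lemma \ref{lem:tree} and Markov's inequality give, for every fixed unit vector $w$,
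\begin{equation}\label{eq:markov}
\Pr\big(|\ip wT|>\sigma^{3i/4}\big)\le\sigma^{k/8}n^{o(1)}=q^{-4a+o(1)} .
\end{equation}
In the same way, $\Pr(|\ip w{z'}|>\sigma^{3/2})\le q^{-4a}$.

Outside an event of probability $q^{-3a+o(1)}$, we thus have $\norm{u^{[i]}}_\infty\le\sigma^{3i/4}$ for all $i\le L$. Put $\bar u=\sum_{i\le L}u^{[i]}$ and $\bar\rho=\sum_{3\le i\le L}\rho^{[i]}$. Taylor's theorem in each coordinate gives
\[
\norm{\rho(\bar u)-\bar\rho}=O\big(q^{a/2}\sigma^{3(L+1)/4}\big)=O(\sigma^3).
\]
So the map $v\mapsto J(z+\rho(v))$ moves $\bar u$ by $O(\sigma^3)$. On the ball of radius $\sigma$ about $\bar u$, the map $\rho$ is $\frac12$-Lipschitz, because all coordinates are $o(1)$ there. The contraction mapping theorem and uniqueness give $\norm{u-\bar u}=O(\sigma^3)$, and hence $\norm{\rho(u)-\bar\rho}=O(\sigma^3)$.

Put $e=z'+\rho(u)$ and apply \eqref{eq:markov} to the parts $\rho^{[i]}$. For every fixed unit vector $w$, we obtain
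\begin{equation}\label{eq:perturb}
u=J(z^0+e),\qquad\Pr\big(|\ip we|>2\sigma^{3/2}\big)\le q^{-3a+o(1)} .
\end{equation}

\paragraph{Step 3: counting sign patterns.} Let $\ell=\lceil\log^2n\rceil$. Draw indices $\mathbf j=(j_1,\dots,j_\ell)$ independently and uniformly from $\{1,\dots,m\}$, independently of everything else. Let
\[
\mathcal L=\big\{(\sgn(Jv)_{j_i})_{i\le\ell}:\ \norm{v-z^0}\le\sigma^{4/3}\big\}.
\]
Given $\mathbf j$, this set is independent of $\omega$. Apply \eqref{eq:perturb} to an orthonormal basis of the span of the rows $j_1,\dots,j_\ell$ of $J$. Except with probability $o(1/n)$, the projection of $e$ onto this span has norm at most $\sigma^{4/3}$. In that case the pattern $(\sgn\hf(x_{j_i}))_{i\le\ell}$ lies in $\mathcal L$.

Suppose that $\mathcal L$ shatters a set of $D=18a$ positions. The $D$ corresponding rows of $J$ then map the ball onto a compact convex set that realizes all $2^D$ sign patterns. A linear relation among these rows would exclude a pattern, and so would a hyperplane that strictly separates the image from $0$. So the rows are linearly independent, and the projection of $z^0$ onto their span has norm at most $\sigma^{4/3}$.

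We use the following bound \cite[Corollary 1.4]{RV15}. Suppose that a random vector has independent coordinates, each of which falls in any given interval of radius $\tau$ with probability at most $p$. Then its projection onto any fixed $D$-dimensional subspace has norm at most $\tau\sqrt D$ with probability at most $(Cp)^D$.

For $z^0$ and $\tau=\sigma^{4/3}$, the Berry--Esseen theorem gives $p=O(\sigma^{1/3})$. Some set of $D$ positions is therefore shattered with probability $O(\ell^Dq^{-3a})=o(1/n)$. Otherwise $|\mathcal L|\le\ell^D$, by the Sauer--Shelah lemma.

Let $c'$ be an independent copy of $c$. The events $\{c_j=c_j'\}$, $j\ge1$, are $k$-wise independent, and each has probability at most $1/2$. By a $k$th moment bound, more than $3m/4$ of them occur with probability $O(m^{-k/2})$. Writing $c_{\mathbf j}=(c_{j_i})_{i\le\ell}$, we get
\[
\Pr(c_{\mathbf j}=c'_{\mathbf j})\le(3/4)^\ell+O(m^{-k/2})\le n^{-4}.
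\]
The Cauchy--Schwarz inequality now gives $\Pr(c_{\mathbf j}\in\mathcal L,\ |\mathcal L|\le\ell^D)\le\ell^{D/2}n^{-2}$. Altogether, $\sgn\hf$ agrees with $c$ at all $\ell$ indices with probability $o(1/n)$. By a union bound, some one of the $n$ classifiers does so with probability $o(1)$.

If a classifier agreed with $c$ at $(1-1/\ell)m$ or more points, it would agree at all $\ell$ indices with conditional probability at least $1/4$. So with probability $1-o(1)$, every one of the $n$ classifiers disagrees with $c$ at more than $m/\ell$ of the points $x_1,\dots,x_m$. Also with probability $1-o(1)$, at most $m/(2\ell)$ of these points have $c_j=0$. All $n$ excess risks are then at least
\[
t\cdot\frac qn\cdot\frac m{2\ell}\ge\frac{t^{1+\alpha}}{8\ell}=n^{-\frac{1+\alpha}{a+1+\alpha}-o(1)} .
\]
Since $a+1>\sqrt d/8$, averaging over $\omega$ proves the theorem. \qed

\subsection{Proof of Theorem \ref{thm:features}}
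It suffices to obtain accuracy $O(\epsilon)$ outside a set of measure $\epsilon$.

\paragraph{Step 1: reduction to few characters.} Choose an integer $b$ with $\epsilon^{-2}\le2^b<2\epsilon^{-2}$. Put $Q=4^b$ and $y(x)=\lfloor2^bx\rfloor\in\mathbb Z_Q^d$, and let $e_k(y)=\exp(2\pi i\,k\cdot y/Q)$. Frequencies with $\norm\omega_1>1/\epsilon$ contribute at most $\epsilon$ to $\xi\in\mathcal B$. For any other $\omega$, let $k$ be an integer vector nearest to $2^b\omega/(2\pi)$. Then
\[
|\omega\cdot x-2\pi k\cdot y(x)/Q|\le\epsilon+\pi d\epsilon^2 .
\]
So $\xi(x)=\sum_ka_ke_k(y(x))+O(\epsilon)$ uniformly in $x$, with $\sum_k|a_k|\le1$.

Sample $W=\lceil\epsilon^{-3}\rceil$ frequencies with probabilities proportional to $|a_k|$. By Hoeffding's inequality and a union bound over $\mathbb Z_Q^d$, we may assume that at most $W$ coefficients are nonzero, with the same bounds on the error and on $\sum_k|a_k|$.

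\paragraph{Step 2: low-degree approximation of a character.} Let $y_1,\dots,y_D$ be the $D=2bd$ binary digits of $y\in\mathbb Z_Q^d$. Up to a constant factor of modulus one,
\[
e_k(y)=\exp(iH_k(y)),\qquad H_k(y)=\sum_l\vartheta_l\big(y_l-\tfrac12\big),\qquad|\vartheta_l|\le\pi .
\]
Call $y$ bad for $k$ if $|H_k(y)|>\rho$, where $\rho=2\pi b\sqrt d$. By Hoeffding's inequality, the bad points form a fraction at most $2e^{-4b}\le\epsilon^5$ of $\mathbb Z_Q^d$.

On $[-\rho,\rho]$, the Taylor polynomial of $e^{iu}$ of degree $r=\lceil e^2\rho\rceil$ has error at most $e^{-r}\le\epsilon$. Let $U$ be the space of complex polynomials of degree at most $r$ in the digits. Outside its bad set, every $e_k$ is within $\epsilon$ of an element of $U$. Moreover,
\[
\dim U\le\binom{D+r}r\le\big(e(1+D/r)\big)^r\le\epsilon^{-C\sqrt d\log d}.
\]

\paragraph{Step 3: arbitrary marginals.} Draw $\lceil\epsilon^{-11}\rceil$ shifts $s\in\mathbb Z_Q^d$ independently and uniformly. By Hoeffding's inequality and a union bound over the $Q^{2d}$ pairs $(k,y)$, we can fix the shifts so that, for every pair, $y+s$ is bad for $k$ for at most a fraction $2\epsilon^5$ of them. Let $V_\epsilon$ be spanned by the real parts of the functions $x\mapsto v(y(x)+s)$, where $v\in U$ and $s$ is one of the shifts. Its dimension satisfies the stated bound after $C$ is enlarged.

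Given $\xi$ and $\mu$, average over the shifts. For some shift $s$, the set of $x$ such that $y(x)+s$ is bad for one of the $W$ frequencies has measure at most $2W\epsilon^5\le\epsilon$. Since $e_k(y)=e_k(-s)e_k(y+s)$, some $f\in V_\epsilon$ is within $O(\epsilon)$ of $\xi$ outside this set. This proves the first claim.

If $P_X(|f-\xi|>\epsilon)\le\epsilon$, then $\mathcal E_P(f)\le2\epsilon$. The signs of functions in $V_\epsilon$ form a class of VC dimension at most $\dim V_\epsilon$. Hence
\[
E\,\mathcal E_P(\widetilde f)\le2\epsilon+O\big(\sqrt{\dim V_\epsilon/n}\big).
\]
Taking $\epsilon=n^{-1/(2+C\sqrt d\log d)}$ proves the second claim. \qed

\section{Conclusion}
The Barron regime does separate neural network classifiers from SVMs and kernel logistic regression. With the same logistic loss and the same distributions, networks converge with an exponent that does not depend on $d$, while the best exponent for a kernel chosen in advance is of order $1/d$. This order is a consequence of the convex fit, since fixed features with a nonconvex fit do better.

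Several questions remain open. We have not identified the constant in the exponent of Theorem \ref{thm:main} or its true dependence on $\alpha$. Theorem \ref{thm:tuned} uses the smoothness of the logistic loss, so it does not cover an SVM whose kernel depends on the data. Our hard marginals are finitely supported, and the case of the uniform marginal is not settled. Finally, we do not know whether the factor $\sqrt d\log d$ in Theorem \ref{thm:features} can be reduced.

\end{document}
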